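# THE SUM RULE FOR APPROXIMATE SUBDIFFERENTIALS IN FINITE DIMENSIONS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_1,f_2$ be functions on a finite dimensional space, finite at $z$ and lower semicontinuous near $z$. Ioffe proved that $\partial_a(f_1+f_2)(z)\subset\partial_af_1(z)+\partial_af_2(z)$ if the difference of the domains of their Rockafellar derivatives at $z$ is the whole space. We give a short proof from the definitions, in which a single minimization over a thin ellipsoid replaces the usual sequence of penalized problems. The same argument gives the rule under the qualification condition on singular subdifferentials.

**Introduction.** The approximate subdifferential, now usually called the limiting subdifferential, goes back to Mordukhovich [**8**]. Its finite dimensional calculus was developed by Ioffe in [**5**]. The central result there is the sum rule [**5**, Theorem 4], from which the intersection rule, the chain rule and the applications are derived. It requires neither summand to be convex, Lipschitz or continuous.

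Ioffe's proof has two stages. A Dini subgradient of the sum is first split, approximately, into Dini subgradients of the summands at nearby points. The qualification condition is then used to keep the two parts bounded. Later proofs use an extremal principle [**9**, **10**], a penalization for normal cones [**13**], or a variational principle combined with decoupling [**1**, **3**, **6**, **7**].

We keep Ioffe's two stages and shorten both. The first rests on the following observation. A strict lower bound for $f_1+f_2$ on a ball is a strict lower bound for $f_1(u)+f_2(v)$ on a flat disc in the diagonal $u=v$. By lower semicontinuity it persists on a thin ellipsoid around the disc. Adding a suitable multiple of the quadratic form that defines the ellipsoid forces an interior minimum, and Fermat's rule at that point is the splitting. No penalty parameter is sent to infinity, and no convergence of penalized minimizers has to be proved.

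The paper is arranged as follows.

§1. Definitions. (We also record one inequality, which serves in both stages.)

§2. The sum rule. (Apart from that inequality, the proof uses only compactness of closed bounded sets, attainment of minima and Fermat's rule.)

§3. Connection with other proofs. (We say which ideas are borrowed and which steps have been removed.)

Throughout, $X$ is a finite dimensional space. The objects considered do not depend on the norm, so we take $X$ Euclidean and identify it with its dual. Functions are extended-real-valued, and "l.s.c." means lower semicontinuous. We write $x\to_f z$ when $x\to z$ and $f(x)\to f(z)$, the value $x=z$ being allowed.

## 1. Definitions.

We use the notation of [**5**]. If $f$ is finite at $x$, its Dini derivative and Dini subdifferential are

$$d^-f(x;h)=\liminf_{w\to h,\ t\searrow0}\frac{f(x+tw)-f(x)}{t},$$

$$\partial^-f(x)=\{x^*\mid \langle x^*,h\rangle\le d^-f(x;h)\ \text{for all } h\}.$$

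Otherwise $\partial^-f(x)=\varnothing$. Fermat's rule is immediate from the definition: if $f(x)$ is finite, $\varphi$ is smooth and $f+\varphi$ has a local minimum at $x$, then $-\nabla\varphi(x)\in\partial^-f(x)$.

Let $f$ be finite at $z$. The *approximate subdifferential* $\partial_af(z)$ consists of all limits of sequences $x_n^*\in\partial^-f(x_n)$ with $x_n\to_f z$. For $f$ l.s.c. at $z$, Rockafellar's derivative [**11**] is

$$d^\uparrow f(z;h)=\sup_{r>0}\ \limsup_{x\to_f z,\ t\searrow0}\ \inf_{\|w-h\|<r}\frac{f(x+tw)-f(x)}{t},\tag{1.1}$$

and $\operatorname{dom}d^\uparrow f(z;\cdot)$ is the set of $h$ for which it is less than $+\infty$.

**Lemma 1.** *If $x^*\in\partial^-f(x)$, $h\in X$ and $r>0$, then*

$$\liminf_{t\searrow0}\ \inf_{\|w-h\|\le r}\frac{f(x+tw)-f(x)}{t}\ \ge\ \langle x^*,h\rangle-r\|x^*\|.$$

*Proof.* Take $t_k\searrow0$ and $w_k$ with $\|w_k-h\|\le r$ along which the quotient tends to the left-hand side. We may assume that $w_k\to w$. The left-hand side is then at least $d^-f(x;w)\ge\langle x^*,w\rangle\ge\langle x^*,h\rangle-r\|x^*\|$. ∎

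## 2. The sum rule.

**Theorem 1** (Ioffe [**5**, Theorem 4]). *Let $f_1,f_2$ be finite at $z$ and l.s.c. near $z$, and suppose that*

$$\operatorname{dom}d^\uparrow f_1(z;\cdot)-\operatorname{dom}d^\uparrow f_2(z;\cdot)=X.\tag{2.1}$$

*Then*

$$\partial_a(f_1+f_2)(z)\subset\partial_af_1(z)+\partial_af_2(z).\tag{2.2}$$

Finiteness at $z$ is implicit in [**5**], since (2.1) has no meaning without it. It implies that $f_1,f_2>-\infty$ near $z$, so the sum is well defined there.

The splitting is done by the next lemma. Its statement is a form of Ioffe's "fuzzy" sum rule [**5**, Lemma 3], and its proof contains the main simplification.

**Lemma 2.** *Let $f_1,f_2$ be l.s.c. and $>-\infty$ on an open set $V$, and put $f=f_1+f_2$. Let $x\in V$, $x^*\in\partial^-f(x)$ and $\varepsilon>0$. Then there are $u,v\in V$, $u^*\in\partial^-f_1(u)$ and $v^*\in\partial^-f_2(v)$ such that*

$$\|u-x\|\le\varepsilon,\qquad\|u-v\|\le\varepsilon,\qquad f_1(u)+f_2(v)\le f(x)+\varepsilon,\qquad\|u^*+v^*-x^*\|\le2\varepsilon .$$

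*Proof.* The function

$$F(u,v)=f_1(u)+f_2(v)-f(x)-\langle x^*,u-x\rangle$$

is l.s.c. on $V\times V$ and vanishes at $(x,x)$. Zero is a Dini subgradient of $u\mapsto F(u,u)$ at $x$. So Lemma 1, with $h=0$ and $r=1$, shows that for every small $\delta>0$ the compact disc

$$D=\{(u,u)\mid\|u-x\|\le\delta\}$$

lies in the open set $W=\{(u,v)\in V\times V\mid F(u,v)>-\varepsilon\delta\}$. Fix such a $\delta$ with $\delta\le\varepsilon$ and $\delta\|x^*\|\le\varepsilon$.

Choose $\gamma\in(0,\varepsilon]$ so that $W$ contains every point within distance $\gamma$ of $D$. Then $W$ contains the ellipsoid $E=\{Q\le1\}$, where

$$Q(u,v)=\frac{\|u-x\|^2}{\delta^2}+\frac{\|u-v\|^2}{\gamma^2}.$$

The l.s.c. function $F+\varepsilon\delta Q$ is therefore positive on the boundary of $E$, and it is zero at the center $(x,x)$. Hence it attains its minimum over $E$ at an interior point $(u,v)$, and $F(u,v)\le0$ there. In particular $f_1(u)$ and $f_2(v)$ are finite.

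Fermat's rule in each variable gives

$$u^*:=x^*-\varepsilon\delta\,\nabla_uQ(u,v)\in\partial^-f_1(u),\qquad v^*:=-\varepsilon\delta\,\nabla_vQ(u,v)\in\partial^-f_2(v).$$

The terms containing $\gamma$ cancel in the sum, so

$$\|u^*+v^*-x^*\|=2\varepsilon\|u-x\|/\delta\le2\varepsilon.$$

The other three inequalities follow from $\|u-x\|\le\delta$, $\|u-v\|\le\gamma$ and $F(u,v)\le0$. ∎

*Proof of Theorem 1.* Put $f=f_1+f_2$ and let $x^*\in\partial_af(z)$. Thus $x^*=\lim x_n^*$ with $x_n^*\in\partial^-f(x_n)$ and $x_n\to_f z$. For large $n$ apply Lemma 2 to $x_n,x_n^*$ with $\varepsilon=1/n$. We obtain $u_n,v_n\to z$ and $u_n^*\in\partial^-f_1(u_n)$, $v_n^*\in\partial^-f_2(v_n)$ such that

$$u_n^*+v_n^*\to x^*,\qquad\limsup\,\bigl(f_1(u_n)+f_2(v_n)\bigr)\le f_1(z)+f_2(z).$$

Since both functions are l.s.c. at $z$, the inequality forces $f_1(u_n)\to f_1(z)$ and $f_2(v_n)\to f_2(z)$. So if $\{u_n^*\}$ has a cluster point $u^*$, then $u^*\in\partial_af_1(z)$ and $x^*-u^*\in\partial_af_2(z)$, as required.

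Otherwise $\|u_n^*\|\to\infty$, and along a subsequence

$$u_n^*/\|u_n^*\|\to e,\qquad v_n^*/\|u_n^*\|\to-e,\qquad\|e\|=1.\tag{2.3}$$

By (2.1) we can write $e=h_1-h_2$, with $d^\uparrow f_i(z;h_i)<c$ for $i=1,2$ and some real $c$. Taking $r=1/4$ in (1.1), we see that for all large $n$ and all small $t>0$

$$\inf_{\|w-h_1\|\le1/4}\frac{f_1(u_n+tw)-f_1(u_n)}{t}<c.$$

The same holds for $f_2,v_n,h_2$. Lemma 1 now gives

$$\langle u_n^*,h_1\rangle\le c+\tfrac14\|u_n^*\|,\qquad\langle v_n^*,h_2\rangle\le c+\tfrac14\|v_n^*\|.$$

Add these, divide by $\|u_n^*\|$ and use (2.3). The result is $1=\langle e,h_1-h_2\rangle\le\frac12$, a contradiction. ∎

Current textbooks state the rule with a dual qualification condition ([**9**, Chapter 2], [**13**, Corollary 10.9]; compare [**12**]). The same proof covers that form. Let the *singular subdifferential* $\partial_a^\infty f(z)$ consist of all limits of sequences $\lambda_nx_n^*$, where $0<\lambda_n\to0$, $x_n^*\in\partial^-f(x_n)$ and $x_n\to_f z$.

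**Corollary 1.1** (of the proof). *Let $f_1,f_2$ be finite at $z$ and l.s.c. near $z$. Suppose that no nonzero $e\in\partial_a^\infty f_1(z)$ satisfies $-e\in\partial_a^\infty f_2(z)$. Then* (2.2) *holds, and*

$$\partial_a^\infty(f_1+f_2)(z)\subset\partial_a^\infty f_1(z)+\partial_a^\infty f_2(z).$$

*Proof.* Put $f=f_1+f_2$. An element of either left-hand side is a limit $x^*=\lim\lambda_nx_n^*$ with $x_n^*\in\partial^-f(x_n)$ and $x_n\to_f z$. Here $\lambda_n\equiv1$ in the first case and $0<\lambda_n\to0$ in the second. Construct $u_n,v_n,u_n^*,v_n^*$ as before, so that $u_n\to_{f_1}z$, $v_n\to_{f_2}z$ and $\lambda_n(u_n^*+v_n^*)\to x^*$.

A cluster point of $\{\lambda_nu_n^*\}$ gives the required decomposition of $x^*$. If there is none, then $\lambda_n\|u_n^*\|\to\infty$, so $\|u_n^*\|\to\infty$ and (2.3) holds along a subsequence. Then $e\in\partial_a^\infty f_1(z)$ and $-e\in\partial_a^\infty f_2(z)$, contrary to the assumption. ∎

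**Remark 2.1.** Finite dimensionality is essential already in Lemma 2. Vanderwerff and Zhu [**14**] showed that in an infinite dimensional Banach space lower semicontinuity alone does not ensure a strong fuzzy sum rule.

## 3. Connection with other proofs.

Theorem 1, Corollary 1.1 and the statement of Lemma 2 are known, and several ingredients of the proof are familiar.

- The two-stage plan, and the use of a quadratic term to couple separate variables, are in [**5**]. The latter device is also the doubling of variables of viscosity theory [**4**].
- The persistence of a lower bound near a compact set is a basic fact about the *uniform infimum* used in the decoupling method; see [**1**, **6**] and [**7**, Example 2]. An estimate on a ball of one fixed radius is used in the proof of [**7**, Theorem 5.1]. These are the closest precedents of our Lemma 2.
- Quadratic perturbation of an almost minimum is the idea of the Borwein–Preiss principle [**2**].
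- Lemma 1 expresses the standard fact that Dini and Fréchet subgradients agree in finite dimensions. The normalization (2.3) is also standard.

Our contribution is to let one quadratic form $Q$ define both the domain of minimization and the perturbation. It then localizes the minimum, couples the variables and keeps the problem smooth apart from $f_1,f_2$, all in one step. We have not found this argument in the literature. The steps it saves can be listed for each of the proofs known to us.

*Ioffe's proof* [**5**]. The splitting is obtained by creating a strict local minimum with a nonsmooth term, solving a family of penalized problems in three variables, and proving that their solutions and values converge. The boundedness step uses a representation of $d^\uparrow f$ through Dini derivatives [**5**, Proposition 6], which rests on a quoted theorem relating Clarke's tangent cone to contingent cones. It also uses Rockafellar's theorem that $\operatorname{dom}d^\uparrow f(z;\cdot)$ is convex, a separation argument and relative interiors. None of this is needed above. Condition (2.1) is applied to the single vector $e$, and definition (1.1) to the single radius $1/4$.

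*The extremal principle* ([**9**, Chapter 2]; see also [**10**, §§3–4]). The principle is proved by passing to the limit in a sequence of minimization problems. An intersection rule follows by applying it to a sequence of auxiliary pairs of sets and taking a second limit. The sum rule is then obtained by lifting to epigraphs in $X\times\mathbb R^2$. This route also needs the equivalence between the description of normals by projections and their description by Dini subgradients.

*The proof of Rockafellar and Wets* [**13**]. The sum rule is deduced from a chain rule (Theorem 10.6), which is deduced through epigraphs from a formula for normal cones (Theorem 6.14). That formula is proved by a smooth variational description of normals, a limit of penalized problems, and a further limit. Both this route and the preceding one reach the dual qualification condition, so a polarity argument must be added to obtain Theorem 1.

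*The decoupling method* [**1**, **3**, **6**, **7**]. The uniform infimum is combined with a variational principle. In [**7**] this is Ekeland's principle, followed by a fuzzy rule for convex Lipschitz perturbations that has to be established separately. Such tools are needed in Banach spaces, for which these works are written. In Lemma 2 the minimum is attained and the perturbation is smooth, so neither tool is required.
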